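# The Gaussian is optimal for the mixed-norm uncertainty principle averaged over fractional Fourier transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

The numerical sparsity of a function is $\operatorname{ns}(f)=\|f\|_1^2/\|f\|_2^2$. On $\mathbb R^d$, the Gaussian satisfies $\operatorname{ns}(f)\operatorname{ns}(\hat f)=2^d$, but it does not minimize this product. We prove that, for every nonzero $f\in L^2(\mathbb R^d)$, the geometric mean of the product over all fractional Fourier transforms of $f$ is at least $2^d$. Equality holds exactly for scalar multiples of time-frequency shifts of the standard Gaussian. We prove the corresponding sharp inequality with the $1$-norm replaced by the $p$-norm, for every $0<p<2$. The uniform distribution is the only distribution of angles, modulo $\pi/2$, for which the Gaussian is optimal. For $p=1$, however, $m$ equally spaced angles already give the lower bound $2^d(e^3m)^{-d/m}$.

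# I. Introduction

## 1.1 Near equality and the Gaussian

Lewis [1] proved that every nonzero function $h$ on an abelian group of size $N$ obeys the mixed-norm uncertainty principle
$$\operatorname{ns}(h)\operatorname{ns}(\hat h)\ge N;$$
see also Bandeira, Lewis and Mixon [2]. For prime $N$, equality occurs only in trivial cases. To come close for every $N$, these works sample and periodize a Gaussian, which gives the value $(2+o(1))N$.

The constant $2$ is the value of $\operatorname{ns}(f)\operatorname{ns}(\hat f)$ for the Gaussian on the line. It is not the minimum, and Section 3.1 gives an explicit function with value below $1.91$. This leads to our question:

*Is there a mixed-norm uncertainty principle in which the Gaussian achieves exact equality?*

We find one by using more of the Gaussian's symmetry. The Fourier transform rotates the time-frequency plane by a right angle, and the fractional Fourier transform $F_\theta$ rotates it by $\theta$. We prove that every nonzero $f\in L^2(\mathbb R^d)$ satisfies
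$$\exp\left(\frac2\pi\int_0^{\pi/2}\log\Big[\operatorname{ns}(F_\theta f)\operatorname{ns}(\widehat{F_\theta f})\Big]\,d\theta\right)\ge 2^d. \tag{1}$$
Thus a function that beats the Gaussian at some angles must lose at least as much at the others.

## 1.2 Earlier work

When $\|f\|_2=1$, the number $\log\operatorname{ns}(f)$ is the Rényi entropy of order $1/2$ of $|f|^2$. It dominates the Shannon entropy, so Beckner's entropic inequality [3] gives $\operatorname{ns}(f)\operatorname{ns}(\hat f)\ge(e/2)^d$. Applying this at each angle gives $(e/2)^d\approx1.36^d$ in place of $2^d$. We know of no better previous bound in (1) for general $f$.

The sharp Rényi uncertainty relations of Białynicki-Birula [4] require conjugate orders, and so they do not cover two equal orders below $1$. Zozor, Portesi and Vignat [5] study nonconjugate orders and leave the optimal constants on $\mathbb R^d$ undetermined. Edwin [6] proves an $L^2$–$L^1$ inequality for radial Fourier eigenfunctions. For Shannon entropy at several angles, see [7, 8]. Averages of $\|F_\theta f\|_p$ with $p>2$ are the subject of Strichartz inequalities, where Gaussians are not always extremal [9]. Our results concern $p<2$.

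We borrow two ideas. Bounding a short-time Fourier transform by applying Beckner's inequality in the frequency variable is due to Lieb [10]. Passing from the boundary of a disk to its center by subharmonicity is the mechanism of complex interpolation for families of spaces [11]. The new step is to apply this mechanism to a disk of Gaussian windows, in which each direction corresponds to a different fractional Fourier transform.

## 1.3 Outline

Chapter II proves the averaged principle for $0<p<2$ and characterizes equality. It then treats nonuniform averages and finite sets of angles. Chapter III gives consequences for sampled functions, Rényi entropies, oscillator eigenfunctions and the Schrödinger equation. Chapter IV records what remains open. Two forms of Hölder's inequality are proved in Appendix A.

# II. An averaged uncertainty principle

This chapter contains the main results. All of our lower bounds come from one subharmonic function, introduced in Lemma 1.

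## 2.1 Background

Fix $d\ge1$. We use $\hat f(\xi)=\int f(y)e^{-2\pi i\xi\cdot y}\,dy$, and inner products are linear in the first variable. The standard Gaussian is $g(y):=2^{d/4}e^{-\pi|y|^2}$.

**Definition 1.** For $0<p<2$ and nonzero $f\in L^2(\mathbb R^d)$, the *uncertainty product* is
$$U_p(f):=\frac{\|f\|_p\|\hat f\|_p}{\|f\|_2^2},$$
where the value $\infty$ is allowed. We put $\gamma_p:=U_p(g)=2^{d/2}p^{-d/p}$.

Thus $U_1(f)^2=\operatorname{ns}(f)\operatorname{ns}(\hat f)$. We always have $U_p(f)\ge1$. For $p\ge1$, this follows from the Hölder and Hausdorff–Young inequalities. For $p<1$, it then follows from Hölder's inequality in the form $U_1\le U_p^{p/(2-p)}$.

**Definition 2.** The *fractional Fourier transform* $F_\theta$ is the unitary operator that multiplies each Hermite function of total degree $n$ by $e^{-in\theta}$, where the Hermite function of degree zero is $g$. We abbreviate $f_\theta:=F_\theta f$.

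The operator $F_{\pi/2}$ is the Fourier transform, and $F_\pi$ is reflection. Hence $U_p(f_\theta)$ has period $\pi/2$. We write $\mathbb E_\theta$ for the uniform average over $[0,\pi/2)$. Since $\theta\mapsto f_\theta$ is continuous in $L^2$, we may take $f_\theta(y)$ to be jointly measurable.

For $w=(x,\xi)\in\mathbb R^{2d}$, define the time-frequency shift and the rotated coordinates by
$$(\rho(w)f)(y):=e^{2\pi i\xi\cdot(y-x/2)}f(y-x),\qquad x_\theta+i\xi_\theta:=e^{-i\theta}(x+i\xi).$$
We use the standard covariance relation [12]
$$F_\theta\,\rho(x,\xi)=\rho(x_\theta,\xi_\theta)\,F_\theta. \tag{2}$$

**Definition 3.** For complex $z$ with $|z|<1$, define
$$k_z(y):=2^{d/4}(1-z)^{-d/2}\exp\Big(-\pi\frac{1+z}{1-z}|y|^2\Big),\qquad V_zf(w):=\langle\rho(w)k_z,f\rangle.$$

The map $z\mapsto k_z$ is holomorphic with values in $L^2$, and $k_0=g$. The generating function of the Laguerre polynomials gives
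$$k_z=\sum_{n\ge0}z^n\ell_n,\qquad \ell_n(y):=L_n^{d/2-1}(2\pi|y|^2)\,g(y).$$
Each $\ell_n$ is a combination of Hermite functions of degree $2n$. This gives the first identity below, and a Gaussian integral gives the second:
$$F_\theta k_z=k_{e^{-2i\theta}z},\qquad \|k_z\|_1^2=2^{d/2}\Big(\frac{|1-z|}{1-|z|^2}\Big)^d. \tag{3}$$

The transform $V_0$ is a conjugate-linear isometry into $L^2(\mathbb R^{2d})$. It has the Bargmann form [12]
$$V_0f(x,\xi)=e^{-\pi|\zeta|^2/2}\Phi(\zeta),\qquad \zeta=x+i\xi, \tag{4}$$
with $\Phi$ entire on $\mathbb C^d$. The functions $\Phi(\zeta)=ce^{b\cdot\zeta}$, with $b\in\mathbb C^d$, correspond exactly to the scalar multiples of the functions $\rho(w_0)g$. We write $Q:=|V_0f|^2$, so that $\int Q=\|f\|_2^2$.

We will cite two sharp inequalities. The case $p=1$ of each is elementary.

**Beckner's inequality [3].** If $1\le p\le2$ and $1/p+1/q=1$, then $\|\hat h\|_q\le A_p^d\|h\|_p$, where $A_p^2=p^{1/p}q^{-1/q}$ and $A_1=1$.

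**Carlen's inequality [13].** For entire $\Phi$ on $\mathbb C^d$, the quantity
$$\Big((s/2)^d\int|\Phi(\zeta)|^se^{-\pi s|\zeta|^2/2}\,dx\,d\xi\Big)^{1/s}$$
is nonincreasing in $s>0$. Comparing $s=2p$ with $s=2$ gives
$$\int Q^p\ge p^{-d}\qquad\text{when }\|f\|_2=1\text{ and }0<p\le1. \tag{5}$$

## 2.2 The averaged mixed-norm uncertainty principle

In this section, we prove the following theorem. Squaring its case $p=1$ gives (1).

**Theorem 1.** *Let $0<p<2$. Every nonzero $f\in L^2(\mathbb R^d)$ satisfies*
$$\exp\big(\mathbb E_\theta\log U_p(F_\theta f)\big)\ge\gamma_p. \tag{6}$$

The integrand is nonnegative, so the average is defined in $[0,\infty]$. The proof uses three lemmas about
$$B_z(w):=|V_zf(w)\,V_{-z}f(w)|,\qquad B_0=Q.$$

**Lemma 1.** *For $|z|<1$, $\theta\in\mathbb R$ and $a=e^{-2i\theta}z$, we have*
$$B_z(w)=|V_af_\theta(x_\theta,\xi_\theta)|\,|V_af_{\theta+\pi/2}(\xi_\theta,-x_\theta)|. \tag{7}$$
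*For each $w$, the function $z\mapsto\log B_z(w)$ is subharmonic or identically $-\infty$, and*
$$\log Q(w)\le\mathbb E_\theta\log B_{re^{2i\theta}}(w)\qquad(0<r<1). \tag{8}$$

*Proof.* Unitarity, (2) and (3) give
$$V_zf(w)=\langle F_\theta\rho(w)k_z,f_\theta\rangle=V_af_\theta(x_\theta,\xi_\theta).$$
Replacing $(z,\theta)$ by $(-z,\theta+\pi/2)$ leaves $a$ unchanged and replaces $(x_\theta,\xi_\theta)$ by $(\xi_\theta,-x_\theta)$. This proves (7).

The function $z\mapsto V_zf(w)V_{-z}f(w)$ is holomorphic, which gives subharmonicity. It is also even, so the average in (8) equals the average over the whole circle $|z|=r$. ∎

Next, we bound the integral of $B_z$ using any one angle. Call a nonnegative function on $\mathbb R^{2d}$ *split at angle $\theta$* if it equals $\alpha(x_\theta)\beta(\xi_\theta)$ almost everywhere, for some nonnegative measurable $\alpha$ and $\beta$.

**Lemma 2.** *Let $1\le p<2$ and $\|f\|_2=1$. For $|z|<1$, $\theta\in\mathbb R$ and $a=e^{-2i\theta}z$,*
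$$\int B_z(w)\,dw\le A_p^{2d}\,\|k_a\|_p^2\,U_p(f_\theta).$$
*If $p>1$ and the two sides are finite and equal, then $B_z$ is split at angle $\theta$.*

*Proof.* We may assume $U_p(f_\theta)<\infty$. Let $q$ be conjugate to $p$, and let $h\in L^2\cap L^p$. Up to a reflection and a unimodular factor, $V_ah(x,\cdot)$ is the Fourier transform of $k_a(\cdot-x)\bar h$. Beckner's inequality and Fubini's theorem therefore give
$$\int\|V_ah(x,\cdot)\|_q^p\,dx\le A_p^{dp}\int\|k_a(\cdot-x)h\|_p^p\,dx=A_p^{dp}\|k_a\|_p^p\|h\|_p^p. \tag{9}$$
By (7) and a rotation of coordinates, $\int B_z=\iint ST$, where
$$S(x,\xi)=|V_af_\theta(x,\xi)|,\qquad T(x,\xi)=|V_af_{\theta+\pi/2}(\xi,-x)|.$$
Apply Claim 1 of Appendix A, and then apply (9) to $f_\theta$ and $f_{\theta+\pi/2}$. This proves the inequality. Equality forces equality in Claim 1, which gives the splitting. ∎

For $p\le1$, we let the windows shrink to point masses. This gives a pointwise inequality.

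**Lemma 3.** *For $f\in L^2(\mathbb R^d)$ and almost every $w$,*
$$Q(w)\le2^{-d/2}\exp\Big(\mathbb E_\theta\log\big(|f_\theta(x_\theta)|\,|f_{\theta+\pi/2}(\xi_\theta)|\big)\Big).$$

*Proof.* For $0<r<1$, the window $k_r$ is positive and even, so $|V_rh(x,\xi)|\le(k_r*|h|)(x)$. For $0\le\theta<\pi$, put
$$u_r(\theta,w):=(k_r*|f_\theta|)(x_\theta),\qquad u(\theta,w):=2^{-d/4}|f_\theta(x_\theta)|.$$
Since $x_{\theta+\pi/2}=\xi_\theta$, Lemma 1 shows that for every $\delta>0$,
$$\log Q(w)\le\frac2\pi\int_0^\pi\log\big(u_r(\theta,w)+\delta\big)\,d\theta. \tag{10}$$

As $r\to1$, the width of $k_r$ tends to zero. By (3), its mass tends to $2^{-d/4}$. Hence $k_r*|f_\theta|\to2^{-d/4}|f_\theta|$ in $L^2(\mathbb R^d)$ for each $\theta$, with norms bounded uniformly in $r$ and $\theta$. Dominated convergence gives $u_r\to u$ in $L^2([0,\pi)\times K)$ for every ball $K$ centered at the origin.

A diagonal argument now provides $r_j\to1$ such that $u_{r_j}(\cdot,w)\to u(\cdot,w)$ in $L^2[0,\pi)$ for almost every $w$. The function $t\mapsto\log(t+\delta)$ is Lipschitz on $[0,\infty)$, so (10) holds at these $w$ with $u$ in place of $u_r$. Letting $\delta\downarrow0$ and using monotone convergence completes the proof. ∎

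*Proof of Theorem 1.* Normalize $\|f\|_2=1$. We may assume that the left side of (6) is finite, so that $\log U_p(f_\theta)$ is integrable.

First suppose $1<p<2$. Let $q$ be conjugate to $p$, and take $r=2/p-1$. Then $1-r=2/q$ and $p(1+r)/(1-r)=q$, so
$$\|k_r\|_p=2^{d/4}(q/2)^{d/2}q^{-d/(2p)}=2^{-d/4}q^{d/(2q)}.$$
It follows that $A_p^{2d}\|k_r\|_p^2=1/\gamma_p$. By (8) and Lemma 2, Claim 2 of Appendix A applies with
$$H=Q,\qquad b_\theta=B_{re^{2i\theta}},\qquad M_\theta=U_p(f_\theta)/\gamma_p. \tag{11}$$
Since $\int Q=1$, its conclusion is (6).

Now suppose $0<p\le1$. By Lemma 3 and Fubini's theorem, Claim 2 applies with
$$H=Q^p,\qquad b_\theta(w)=2^{-dp/2}|f_\theta(x_\theta)|^p|f_{\theta+\pi/2}(\xi_\theta)|^p,\qquad M_\theta=2^{-dp/2}U_p(f_\theta)^p. \tag{12}$$
Together with (5), this yields
$$p^{-d}\le\int Q^p\le2^{-dp/2}\exp\big(p\,\mathbb E_\theta\log U_p(f_\theta)\big).$$
Taking $p$th roots gives (6). ∎

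## 2.3 Equality in the averaged uncertainty principle

In this section, we determine all extremizers.

**Theorem 2.** *Let $0<p<2$. Equality holds in (6) if and only if $f=c\,\rho(w_0)g$ for some $c\ne0$ and $w_0\in\mathbb R^{2d}$.*

Equality will force $Q$ to split at almost every angle. The following lemma, an analogue of the Kac–Bernstein characterization of Gaussians, shows that two angles suffice.

**Lemma 4.** *If $f\ne0$ and $Q$ is split at two distinct angles in $[0,\pi/2)$, then $f=c\,\rho(w_0)g$.*

*Proof.* Take a ball on which the function $\Phi$ in (4) does not vanish, and let $\Psi$ be a holomorphic logarithm of $\Phi$ there. On this ball,
$$\log Q=-\pi|\zeta|^2+2\operatorname{Re}\Psi.$$

Suppose $Q$ is split at angle $\theta$. Then the mixed second differences of $\log Q$ in $x_\theta$ and $\xi_\theta$ vanish almost everywhere, and hence everywhere by continuity. Since $\zeta=e^{i\theta}(x_\theta+i\xi_\theta)$, we obtain
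$$\operatorname{Re}\big(ie^{2i\theta}\,\partial_j\partial_k\Psi\big)=0\qquad(1\le j,k\le d).$$
The two values of $e^{2i\theta}$ are linearly independent over $\mathbb R$. Thus all second derivatives of $\Psi$ vanish. By analytic continuation, $\Phi(\zeta)=ce^{b\cdot\zeta}$ on $\mathbb C^d$, and the remark after (4) identifies $f$. ∎

*Proof of Theorem 2.* If $f=c\,\rho(w_0)g$, then (2) shows that each $|f_\theta|$ is a translate of $|c|g$. Hence $U_p(f_\theta)=\gamma_p$ for every $\theta$.

Conversely, suppose equality holds and $\|f\|_2=1$. Then equality holds in the application of Claim 2 to (11) or (12). So for almost every $\theta$, we have $\int b_\theta=M_\theta$, and $b_\theta$ is a positive multiple of $H$.

In (12), $b_\theta$ is split at angle $\theta$ by definition. In (11), it is split by the equality statement of Lemma 2. In both cases $Q$ is split at almost every angle, and Lemma 4 applies. ∎

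## 2.4 Nonuniform averages

In this section, we show that no other distribution of angles gives the Gaussian constant. In particular, no finite set of angles does.

**Theorem 3.** *Let $0<p<2$, and let $\mu$ be a nonuniform Borel probability measure on $[0,\pi/2)$. There is a nonzero radial Schwartz function $f=\hat f$ such that*
$$\exp\Big(\int\log U_p(F_\theta f)\,d\mu(\theta)\Big)<\gamma_p.$$

*Proof.* Since $\mu$ is not uniform, $\lambda:=\int e^{-4ij\theta}\,d\mu(\theta)$ is nonzero for some integer $j\ge1$. Take $f=g+\varepsilon\ell_{2j}$ with $\varepsilon\in\mathbb C$ small. Then
$$f_\theta=f_{\theta+\pi/2}=g+\varepsilon e^{-4ij\theta}\ell_{2j},\qquad\|f\|_2^2=1+O(|\varepsilon|^2).$$

Put $I_n:=\int\ell_ng^{p-1}\big/\int g^p$. For small $|z|$, a Gaussian integral gives
$$\sum_{n\ge0}I_nz^n=\frac{\int k_zg^{p-1}}{\int g^p}=\big(1+(2/p-1)z\big)^{-d/2}.$$
In particular, $I_{2j}>0$.

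The expansion $|1+t|^p=1+p\operatorname{Re}t+O_p(|t|^2)$ holds uniformly for $t\in\mathbb C$, and $\ell_{2j}/g$ is a polynomial. Therefore, uniformly in $\theta$,
$$\log U_p(f_\theta)=\log\gamma_p+2I_{2j}\operatorname{Re}(\varepsilon e^{-4ij\theta})+O(|\varepsilon|^2).$$
Integrate against $\mu$, and choose $\varepsilon=-\delta\bar\lambda$ with $\delta>0$ sufficiently small. ∎

## 2.5 Near equality with finitely many angles

In this section, we show that finitely many angles come close to the Gaussian constant. The loss in the base of the exponential is $O(\log m/m)$, independently of the dimension.

**Theorem 4.** *Let $m\ge1$ and $\theta_j=j\pi/(2m)$. Every nonzero $f\in L^2(\mathbb R^d)$ satisfies*
$$\Big(\prod_{j=0}^{m-1}\operatorname{ns}(F_{\theta_j}f)\operatorname{ns}(\widehat{F_{\theta_j}f})\Big)^{1/m}\ge\Big(\frac{2}{(e^3m)^{1/m}}\Big)^d.$$

This exceeds $(e/2)^d$ once $m\ge15$. To prove it, we replace the circle in (8) by the boundary of a slit disk, with slits in the directions of the available angles.

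*Proof.* The case $m=1$ follows from $U_1\ge1$. Let $m\ge2$ and $\|f\|_2=1$. We may assume that $G:=\prod_{j<m}U_1(f_{\theta_j})^{1/m}$ is finite. Set
$$R:=e^{-1/m},\qquad s:=(em)^{-1/m},\qquad\Omega:=\{|z|<R\}\setminus\bigcup_{j=0}^{2m-1}e^{2i\theta_j}[s,R).$$
Let $\nu$ be harmonic measure for $\Omega$ at $0$. By Lemma 1,
$$\log Q(w)\le\int\log B_z(w)\,d\nu(z).$$

We first compute the measure of the outer circle. The map $z\mapsto(z/R)^{2m}$ sends $\Omega$ properly onto the unit disk slit along $[m^{-2},1)$. A disk automorphism followed by a square root sends this domain to the upper half-disk, and sends $0$ to $i/m$. The harmonic measure of the semicircle at $iy$ is $(4/\pi)\arctan y$. Hence
$$\nu(|z|=R)=\frac4\pi\arctan\frac1m\le\frac4{\pi m}.$$

For $z\in\partial\Omega$, choose $j(z)\in\{0,\dots,2m-1\}$ so that $a=e^{-2i\theta_{j(z)}}z$ has argument in $[-\pi/(2m),\pi/(2m))$. By rotational symmetry, $j(z)$ is uniformly distributed under $\nu$.

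On the slits, $a\in[s,R]$, so
$$\frac{|1-a|}{1-|a|^2}\le\frac1{1+s}.$$
On the circle, we use $(1-R)/\sqrt R=2\sinh(1/(2m))\ge1/m$ to get
$$|1-a|^2\le(1-R)^2+R\Big(\frac\pi{2m}\Big)^2\le\Big(1+\frac{\pi^2}4\Big)(1-R)^2\le4(1-R)^2.$$
There we therefore have $|1-a|/(1-|a|^2)\le2/(1+s)$.

By (3) and Lemma 2, it follows that $\int B_z\le M_z$, where
$$M_z:=2^{d/2}(1+s)^{-d}\,U_1(f_{\theta_{j(z)}})\times\begin{cases}1,&|z|<R,\\2^d,&|z|=R.\end{cases}$$
Since $U_1(f_{\theta_j})$ has period $m$ in $j$, Claim 2 gives
$$1=\int Q\le2^{d/2}(1+s)^{-d}\,2^{4d/(\pi m)}\,G.$$
Finally, $1+s\ge2\sqrt s$ and $2^{4/\pi}<e$. Thus
$$G^2\ge2^ds^de^{-2d/m}=2^d(e^3m)^{-d/m}.\qquad∎$$

# III. Applications of the averaged principle

This chapter first returns to the discrete construction that prompted our question. It then gives three consequences on $\mathbb R^d$.

## 3.1 Sampled and periodized functions

For a Schwartz function $f$ on $\mathbb R$, define
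$$(D_Nf)[n]:=\sum_{k\in\mathbb Z}f\Big(\frac{n+kN}{\sqrt N}\Big),\qquad n\in\mathbb Z_N.$$
After rescaling, Theorem 4 of [1] states that $\widehat{D_Nf}=D_N\hat f$ for the unitary discrete Fourier transform. The next result improves the constant $2$ of [2] and identifies the sense in which that constant is optimal.

**Corollary 1.**

*(a) For all sufficiently large $N$, there is a nonzero $h=\hat h$ on $\mathbb Z_N$ with $\operatorname{ns}(h)\operatorname{ns}(\hat h)\le1.91N$.*

*(b) For each fixed nonzero Schwartz function $f$ on $\mathbb R$,*
$$\lim_{N\to\infty}\frac1N\exp\Big(\mathbb E_\theta\log\big[\operatorname{ns}(D_Nf_\theta)\operatorname{ns}(\widehat{D_Nf_\theta})\big]\Big)\ge2,$$
*with equality exactly when $f=c\,\rho(w_0)g$.*

*Proof.* Represent $\mathbb Z_N$ by $-N/2<n\le N/2$. Rapid decay makes the terms with $k\ne0$ negligible. Riemann sums then give
$$N^{-1/2}\|D_Nf\|_t^t\to\|f\|_t^t\qquad(t=1,2),$$
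uniformly on bounded subsets of Schwartz space. The orbit $\{f_\theta\}$ is such a subset. Hence $\operatorname{ns}(D_Nf_\theta)/\sqrt N\to\operatorname{ns}(f_\theta)$ uniformly in $\theta$, and (b) follows from Theorems 1 and 2.

For (a), write $y=2\sqrt\pi\,x$ and take
$$\varphi(x):=(16-y^2)(10+y^2)e^{-y^2/4}=\big(163-(y^4-6y^2+3)\big)e^{-y^2/4}.$$
This combines the Hermite functions of degrees $0$ and $4$. So $\hat\varphi=\varphi$ and $\int\varphi^2\,dy=(163^2+24)\sqrt{2\pi}$.

In the variable $y$, a primitive of $\varphi$ is $2y^3e^{-y^2/4}+160\sqrt\pi\operatorname{erf}(y/2)$, and the only sign changes are at $\pm4$. Thus
$$\int|\varphi|\,dy=512e^{-4}+320\sqrt\pi\,(2\operatorname{erf}2-1)<571.3.$$
Returning to the variable $x$, we find
$$\operatorname{ns}(\varphi)<\frac{571.3^2}{2\sqrt2\,\pi\cdot26593}<1.382<\sqrt{1.91}.$$
Take $h=D_N\varphi$. ∎

## 3.2 Entropy, eigenfunctions and dispersion

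The Rényi entropy of a probability density $P$ is $h_\alpha(P)=(1-\alpha)^{-1}\log\int P^\alpha$. A quantum state is a countable mixture of unit vectors $f_i\in L^2(\mathbb R^d)$, with positive weights $\lambda_i$ summing to $1$. Its quadrature density at angle $\theta$ is $P_\theta=\sum_i\lambda_i|F_\theta f_i|^2$.

**Corollary 2.** *Let $0<p<2$ and $\alpha=p/2$. The following inequalities hold, and $g$ achieves equality in each.*

*(a) Every quantum state satisfies*
$$\mathbb E_\theta\big[h_\alpha(P_\theta)+h_\alpha(P_{\theta+\pi/2})\big]\ge2h_\alpha(g^2).$$

*(b) Every eigenfunction $f\in L^2(\mathbb R^d)$ of $-\Delta+4\pi^2|y|^2$ satisfies*
$$\|f\|_p\ge2^{d/4}p^{-d/(2p)}\|f\|_2.$$

*(c) Let $f\ne0$ be Schwartz, and define its free Schrödinger evolution by $\hat u_t(\xi)=e^{-\pi it|\xi|^2}\hat f(\xi)$. Then*
$$\exp\Big(\int_{\mathbb R}\log\|u_t\|_p\,\frac{dt}{\pi(1+t^2)}\Big)\ge2^{d(1/p-1/4)}p^{-d/(2p)}\|f\|_2.$$

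*Proof.* For (a), concavity of $t^\alpha$ and the Cauchy–Schwarz inequality give
$$\int P_\theta^\alpha\int P_{\theta+\pi/2}^\alpha\ge\Big(\sum_i\lambda_iU_p(F_\theta f_i)^{p/2}\Big)^2.$$
The logarithm of the right side is at least $p\sum_i\lambda_i\log U_p(F_\theta f_i)$. Average over $\theta$ and apply Theorem 1, noting that $p\log\gamma_p=2(1-\alpha)h_\alpha(g^2)$.

For (b), we have $f_\theta=e^{-in\theta}f$ for some $n$. Thus $U_p(f_\theta)=\|f\|_p^2/\|f\|_2^2$ at every angle.

For (c), put $\theta=\arctan t$. Comparing the integral kernels of the two evolutions gives the standard lens identity
$$|u_t(y)|=(1+t^2)^{-d/4}\big|f_\theta\big(y/\sqrt{1+t^2}\big)\big|.$$
Hence $\|u_t\|_p=(\cos\theta)^{-d(1/p-1/2)}\|f_\theta\|_p$. The measure in (c) becomes $d\theta/\pi$ on $(-\pi/2,\pi/2)$, under which $\log\cos\theta$ has mean $-\log2$. Theorem 1 now gives the result. ∎

# IV. Conclusions and future work

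The Gaussian achieves exact equality in the mixed-norm uncertainty principle on $\mathbb R^d$ once the logarithm of the product is averaged uniformly over all angles. This holds in every dimension and for every $0<p<2$, and it fails for every other distribution of angles modulo $\pi/2$.

We have not determined the best constant at a single angle. For $d=1$, the infimum of $\operatorname{ns}(f)\operatorname{ns}(\hat f)$ lies between $e/2$ and $1.91$. We also do not know whether the rate $\log m/m$ in Theorem 4 is optimal.

Corollary 1(b) concerns discretizations of a fixed Schwartz function. An averaged principle for arbitrary vectors on $\mathbb Z_N$ would need an arithmetic hypothesis. Indeed, when $N=n^2$, the Dirac comb on the multiples of $n$ is fixed by the Fourier transform and by multiplication with every chirp $e^{2\pi iaj^2/N}$, $a\in\mathbb Z$. Prime $N$ is the natural case to examine next.

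# Appendix A. Supporting material

The first claim is a mixed-norm form of Hölder's inequality.

**Claim 1.** *Let $1\le p<2$, let $q$ be conjugate to $p$, and let $S,T\ge0$ be measurable on $\mathbb R^d\times\mathbb R^d$. Suppose that $u(x):=\|S(x,\cdot)\|_q$ and $v(\xi):=\|T(\cdot,\xi)\|_q$ belong to $L^p$. Then*
$$\iint ST\le\|u\|_p\|v\|_p.$$
*If $p>1$ and the two sides are equal and nonzero, then $ST$ is almost everywhere a constant multiple of $u(x)^pv(\xi)^p$.*

*Proof.* For $p=1$, we have $ST\le u(x)v(\xi)$ almost everywhere. Let $p>1$. The product $ST$ vanishes almost everywhere on the set where $uv=0$. On the remaining set, write
$$ST=(Su^{p-2})\,(Tv^{p-2})\,(uv)^{2-p}.$$
Apply Hölder's inequality with exponents $q$, $q$ and $p/(2-p)$. Since $q(p-1)=p$, the resulting bound is at most
$$\Big(\int u^p\Big)^{1/q}\Big(\int v^p\Big)^{1/q}\Big(\int u^p\int v^p\Big)^{2/p-1}=\|u\|_p\|v\|_p.$$
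In the case of equality, the three factors raised to their respective exponents are proportional. Their product is then proportional to $(uv)^p$. ∎

The second claim is Hölder's inequality for a continuum of factors.

**Claim 2.** *Let $\nu$ be a probability measure, and let $b_t(w)\ge0$ be jointly measurable. Suppose that $\int b_t(w)\,dw\le M_t$, where $\log M_t$ is $\nu$-integrable. If $H\ge0$ is measurable and $\log H(w)\le\int\log b_t(w)\,d\nu(t)$ almost everywhere, then*
$$\int H\le M:=\exp\Big(\int\log M_t\,d\nu(t)\Big).$$
*If equality holds, then for $\nu$-almost every $t$, we have $\int b_t=M_t$ and $b_t/M_t=H/M$ almost everywhere.*

*Proof.* The function $A(w):=\int b_t(w)/M_t\,d\nu(t)$ has integral at most $1$. In particular, it is finite almost everywhere, so the logarithmic integral in the hypothesis is defined in $[-\infty,\infty)$ almost everywhere. Jensen's inequality gives
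$$\frac{H(w)}M\le\exp\Big(\int\log\frac{b_t(w)}{M_t}\,d\nu(t)\Big)\le A(w).$$
Integrating proves the bound.

If $\int H=M$, both inequalities are equalities for almost every $w$. Equality of the geometric and arithmetic means forces $b_t(w)/M_t=H(w)/M$ for almost every $t$. Fubini's theorem gives both conclusions. ∎
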